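# Polynomial-Time Matching Pursuit over Haar–Walsh Wavelet Packets on High-Dimensional Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms for wavelet synopses usually fix a basis before the data arrive. In high dimensions, a fixed basis can miss almost all of the structure in the data. The classical remedy is to choose from a library, such as the tensor-product Haar–Walsh wavelet packets, which include both multi-dimensional Haar bases and the buckets of every dyadic histogram. However, the redundancy of this library is exponential in the dimension.

We show that the library can be searched in polynomial time. For a turnstile stream over $[N]^d$ and constant failure probability, we maintain a linear sketch with $O(d^2\log^2N)$ operations per update. From it we extract a combination of $O(B/\varepsilon)$ packets, not necessarily orthogonal. Its squared error exceeds that of the best $B$ terms in the *best* packet basis by at most $\varepsilon$ times the energy of the data. Space and query time are polynomial in $d$, $\log N$, $B$ and $1/\varepsilon$. The same holds for dyadic histograms, with overlapping buckets in the output.

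The main ingredient is a deterministic search for the largest coefficient in any tensor product of dictionaries whose correlations satisfy a fixed summability condition. It uses only approximate group energies. If that coefficient carries a fraction $\phi$ of the energy, the number of queries is polynomial in $d$ and $1/\phi$. The closest earlier searches take quasi-polynomial time. The degrees of our polynomials are large, and the results are theoretical.

## 1 Introduction

A wavelet synopsis replaces a large data array by a few terms of an orthogonal expansion. When the array is given by a stream of updates, the synopsis has to be extracted from a small sketch. Cormode, Garofalakis and Sacharidis [8] argued that such a method should be judged by three costs: space, update time and query time. Their Group-Count Sketch (GCS) estimates the energy of groups of Haar coefficients and finds the large coefficients by descending a hierarchy of groups. In fixed dimension, all three costs are polylogarithmic in the domain size. They left the extension to histograms as future work.

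Their guarantee assumes the *small-$B$ property*: some $B$ coefficients of the chosen basis hold a good share of the energy. In high dimensions this fails on very simple inputs. The indicator of the box $[0,N/2)^d$ has $2^d$ equal nonzero coefficients in both the standard and the non-standard Haar basis. Any $B$ terms capture at most a $B/2^d$ fraction of its energy, although one histogram bucket represents it exactly. Faster tracking of a fixed basis does not help here.

Signal processing deals with this by adapting the representation to the data, through best-basis selection [7, 9, 22] or matching pursuit [18] in a library of wavelet packets. The $d$-dimensional Haar–Walsh library is a union of $(\log N+1)^d$ product bases, so searching them one at a time takes exponential time. A single hierarchical search over the whole library also fails, because the groups overlap and too many of them have high energy.

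**Our Contributions.** We give, to our knowledge, the first stream synopsis of size $O(B/\varepsilon)$ that competes with all Haar–Walsh packet bases and has all three costs polynomial in the dimension.

- *A search for redundant dictionaries (Theorem 3).* Consider a tensor product of $d$ dictionaries that are $p$-localized for a constant $p$, in the sense of Section 2.2. Suppose the best atom holds at least a fraction $\phi$ of the energy. We find a list of $\mathrm{poly}(1/\phi)$ atoms that contains it, using $d\cdot\mathrm{poly}(1/\phi)$ group-energy queries. This is our main result.
- *Synopses that compete with the best basis (Theorem 4).* From one linear sketch we extract $K$ atoms. They capture a fraction $K/(K+4B)$ of the energy of the best $B$ mutually orthogonal atoms, up to an additive $\varepsilon$ fraction of the total energy. The update time does not depend on $B$, $K$ or $\varepsilon$. The atoms can be restricted at query time to dyadic boxes, which gives a histogram with overlapping buckets.
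- *A consequence outside streaming (Corollary 3).* The search learns a near-closest stabilizer product state to an arbitrary quantum state in polynomial time. The best bounds we know of for this problem are quasi-polynomial [5, 14].

## 2 Preliminaries

### 2.1 Stream Model and Count Sketches

Let $N=2^\ell\ge2$ and $n=d\ell$. The data vector $a\in\mathbb R^{[N]^d}$ starts at zero, and an update $(x,\Delta)$ adds $\Delta$, of either sign, to $a[x]$. The stream is independent of the algorithm's random choices. We write $x$ as $n$ bits, one dimension after another and most significant bit first, so that $a\in(\mathbb R^2)^{\otimes n}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Time counts arithmetic operations, and space counts stored numbers.

A *count sketch* of width $W$ is a random matrix $C$ with $W$ rows. Its $j$th column has one nonzero entry, a sign $s(j)$ in row $h(j)$. Here $h$ is pairwise independent, and $s$ is four-wise independent and independent of $h$. Both take constant space and constant evaluation time.

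**Theorem 1 ([4, 23]).** *For fixed vectors $x,y$, the estimate $\langle Cx,Cy\rangle$ has mean $\langle x,y\rangle$ and variance at most $(2/W)\|x\|^2\|y\|^2$.*

### 2.2 Wavelet Packets and Localized Dictionaries

Call the four vectors
$$\mathbf 0=(1,0),\qquad \mathbf 1=(0,1),\qquad \boldsymbol+=(1,1)/\sqrt2,\qquad \boldsymbol-=(1,-1)/\sqrt2$$
*letters*. A *word* of length $i$ is a tensor product of $i$ letters.

For $0\le j\le\ell$, a *Haar–Walsh packet of level $j$* is a word of length $\ell$ whose first $j$ letters are in $\{\mathbf0,\mathbf1\}$ and whose other letters are in $\{\boldsymbol+,\boldsymbol-\}$. It is a Walsh function on a dyadic interval of length $N/2^j$. The packets of each level form an orthonormal basis of $\mathbb R^N$. If the last $\ell-j$ letters are all $\boldsymbol+$, the packet is the normalized indicator of its interval. If only the first of them is $\boldsymbol-$, it is a Haar wavelet.

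Given finite sets $D_1,\dots,D_d$ of unit vectors, their *product dictionary* is
$$\mathcal D=\{\psi_1\otimes\dots\otimes\psi_d:\psi_i\in D_i\}.$$
Its members are *atoms*. We call $\mathcal D$ a *packet dictionary* if each $D_i$ is one of three sets: the normalized dyadic indicators, these together with the Haar wavelets, or all packets. The first choice gives the dyadic boxes. The second contains the standard and non-standard Haar bases.

**Definition.** Let $p\ge1$ be an integer. A finite set $D$ of real or complex unit vectors is *$p$-localized* if every $u\in D$ satisfies
$$\sum_{v\in D\setminus\{u\}}|\langle u,v\rangle|^p\le\tfrac12 .$$

A packet of level $j$ is orthogonal to all but $2^t$ packets of level $j+t$, and likewise for level $j-t$. The nonzero inner products have magnitude $2^{-t/2}$. Since $2\sum_{t\ge1}2^t2^{-4t}=2/7$, every set of packets is 8-localized, for every $N$.

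**Lemma 1.** *Let $D$ be $p$-localized and put $\sigma=1/(2p)$. Let $\rho$ be positive semidefinite with trace 1, and put $w(v)=v^*\rho v$. Then, for distinct $u,v\in D$,*
$$|\langle u,v\rangle|\le1-\sigma,\qquad w(u)+w(v)\le2-\sigma,\qquad \sum_{v\in D}w(v)^p\le\tfrac32 .$$

*Proof.* We have $|\langle u,v\rangle|\le2^{-1/p}\le1-\sigma$. The largest eigenvalue of $uu^*+vv^*$ is $1+|\langle u,v\rangle|$, which gives the second bound. The sum equals $\mathrm{tr}\big(\rho^{\otimes p}\sum_v(vv^*)^{\otimes p}\big)$. It is therefore at most the largest eigenvalue of the Gram matrix of the vectors $v^{\otimes p}$. Each row of that matrix has absolute sum at most $3/2$. ∎

## 3 Problem Formulation and Overview of Approach

For a packet dictionary $\mathcal D$, define
$$E_B(a)=\max\Big\{\sum_{\psi\in\Psi}\langle a,\psi\rangle^2:\ \Psi\subseteq\mathcal D\text{ orthonormal},\ |\Psi|\le B\Big\}.$$
Every $B$-term expansion in every orthonormal basis drawn from $\mathcal D$ has squared error at least $\|a\|^2-E_B(a)$. We seek a short combination $g$ of atoms whose *captured energy* $\|a\|^2-\|a-g\|^2$ is nearly $E_B(a)$. Greedy approximation reduces this to repeatedly finding the atom best correlated with a residual.

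The natural extension of the GCS search chooses $\psi_1,\psi_2,\dots$ in turn. It keeps a prefix if the data have energy at least $\phi$ in the subspace that the prefix defines. For an orthonormal basis and a unit vector, at most $1/\phi$ prefixes of each length survive.

For a packet dictionary this bound is false. Take a unit spike in the first $d/2$ dimensions, tensored with a unit vector whose best atom has energy $\phi$. Widening $k$ of the spike's factors to two-point intervals leaves energy $2^{-k}$. Hence at least $\binom{d/2}{\lfloor\log_2(1/\phi)\rfloor}$ prefixes survive.

**Our Approach.** The excess arises in dimensions where one choice $m$ retains nearly all the energy, say a fraction $1-f$. Every neighbor of $m$ then looks promising merely because it is correlated with $m$. We cannot discard the neighbors, since the best atom may use one of them. Two ideas resolve this.

– *Amplifying the deviation.* When the search takes a neighbor $v$ in place of $m$, it does not project onto $v$. It keeps the direction $m$, and gives weight $1/f$ to the direction of $v$'s component orthogonal to $m$. This at most doubles the weighted energy. In return, the branch must from then on pass a threshold that is higher by a fixed power of $1/f$. Few branches can do so.

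– *Using maximality.* The branch of a best atom always passes. If its correlation with the data came mostly from the unamplified directions, then replacing some of its factors by the corresponding $m$'s would give a better atom.

The weighted groups are chosen at query time, so we first need a sketch that does not commit to a basis.

## 4 Our Solution: The Sketch and the Amplified Search

**The Synopsis.** For a vector $r\in(\mathbb R^2)^{\otimes n}$ and $0\le i\le n$, let $r_{(i)}$ be the $2^i\times2^{n-i}$ matrix of its entries, with rows indexed by the first $i$ bits. For words $u,v$ of length $i$, put
$$G_r(u,v)=\langle r_{(i)}^{\top}u,\ r_{(i)}^{\top}v\rangle .$$
Thus $G_r(u,u)$ is the energy of the group with prefix $u$.

We use chains of count sketches, as in [1, 17], on both sides of every $a_{(i)}$, as in [15]. Let $C_1,\dots,C_n:\mathbb R^W\otimes\mathbb R^2\to\mathbb R^W$ be independent count sketches. Let $L_0$ send the scalar 1 to the first coordinate vector of $\mathbb R^W$, and let $L_i=C_i(L_{i-1}\otimes I_2)$. Define $R_i$ in the same way from an independent chain that reads bits $n,n-1,\dots,i+1$. One copy of the synopsis stores the $W\times W$ matrices
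$$Y_i=L_i\,a_{(i)}R_i^\top,\qquad 0\le i\le n.$$

UPDATE$(x,\Delta)$. Each $L_i$ and $R_i$ maps coordinate vectors to signed coordinate vectors. Run both chains on the bits of $x$, and add $\pm\Delta$ to the resulting entry of each $Y_i$.

ESTIMATE$(u,v)$. Compute $L_iu$ and $L_iv$ letter by letter, and return $\langle Y_i^\top L_iu,\ Y_i^\top L_iv\rangle$. For a word $u$ of length $n$, estimate $\langle a,u\rangle$ by the first coordinate of $Y_n^\top L_nu$.

We report the median over independent copies.

**Theorem 2.** *Let $\chi,\delta\in(0,1)$. With $W=O(n^2/\chi^2)$ and $O(n+\log(1/\delta))$ copies, the following holds with probability at least $1-\delta$. Every $G_a(u,v)$ is estimated within $\chi\|a\|^2$, and every $\langle a,u\rangle$ with $u$ a word of length $n$ is estimated within $\chi\|a\|$. An update takes $O(n(n+\log(1/\delta)))$ time. The space and the time per estimate are polynomial in $n$, $1/\chi$ and $\log(1/\delta)$.*

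*Proof.* Put $\kappa=n\sqrt{2/W}$. We first show that fixed matrices $X,X'$ with $2^i$ rows satisfy
$$\mathbb E\,\big\|(L_iX)^\top L_iX'-X^\top X'\big\|\le\kappa\|X\|\|X'\|.\tag{1}$$
Let $X_j=(L_j\otimes I)X$, and define $X'_j$ likewise. Then $X_j=(C_j\otimes I)X_{j-1}$, so Theorem 1 gives $\mathbb E\|X_j\|^2=\|X\|^2$.

Split the rows of $X_{j-1}$ and $X'_{j-1}$ into blocks $X^z$ and $X'^z$ according to the value $z$ of bits $j+1,\dots,i$. Then
$$X_j^\top X'_j-X_{j-1}^\top X'_{j-1}=\sum_z (X^z)^\top(C_j^\top C_j-I)X'^z .$$
Condition on $C_1,\dots,C_{j-1}$ and apply Theorem 1 to each pair of columns. The expected norm of this difference is at most
$$\sqrt{2/W}\sum_z\|X^z\|\|X'^z\|\le\sqrt{2/W}\,\|X_{j-1}\|\|X'_{j-1}\|.$$
Taking expectations, applying Cauchy–Schwarz and summing over $j$ proves (1). The same bound holds for $R_i$.

Choose $W$ so that $70\kappa\le\chi$. Let $b_u=(L_ia_{(i)})^\top L_iu$, so that $Y_i^\top L_iu=R_ib_u$. By (1) and Markov's inequality, each of the following holds with probability at least $0.9$:
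$$\|b_u-a_{(i)}^\top u\|\le10\kappa\|a\|,\qquad \|b_v-a_{(i)}^\top v\|\le10\kappa\|a\|,$$
$$|\langle R_ib_u,R_ib_v\rangle-\langle b_u,b_v\rangle|\le10\kappa\|b_u\|\|b_v\|.$$
When all three hold, $\|b_u\|,\|b_v\|\le2\|a\|$ and the total error is at most $70\kappa\|a\|^2$. For $i=n$, the first inequality alone bounds the error in $\langle a,u\rangle$. There are $O(16^n)$ quantities to estimate, so a Chernoff bound for the medians and a union bound finish the proof. ∎

**Hierarchical Search in a Product Dictionary.** We describe the search in a general setting. Let $D_i$ be a $p$-localized set in a finite-dimensional real or complex space $H_i$. Let $T$ be a positive semidefinite operator on $H_1\otimes\dots\otimes H_d$ with $\mathrm{tr}\,T\le1$. For streams, $T$ will be a multiple of $rr^\top$ for a residual $r$.

A *prefix* is a product $u=u_1\otimes\dots\otimes u_i$ of unit vectors. Its *energy* is
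$$\mathrm{en}(u)=\mathrm{tr}\big(T(uu^*\otimes I)\big).$$
For an atom $\psi$, this is $\psi^*T\psi$. For distinct $v,m\in D_j$, the *deflection* $e(v,m)$ is the unit vector in the direction of $v-(m^*v)m$.

The search accesses $T$ through two queries with accuracy $\tau$:

- ENERGY$(u)$ returns $\mathrm{en}(u)$ within $\tau$.
- EXTEND$(u)$ returns $\mathrm{en}(u\otimes v)$ within $\tau$ for all $v\in D_{i+1}$, as a list of the nonzero estimates.

**Theorem 3.** *For every $p$ there is a constant $C$ with the following property. Given $\phi\in(0,1]$, a deterministic algorithm outputs at most $(2/\phi)^C$ atoms. If $\max_{\psi\in\mathcal D}\mathrm{en}(\psi)\ge\phi$, the output contains every maximizer.*

*The algorithm makes at most $d(2/\phi)^C$ queries, with accuracy $\tau\ge(\phi/2)^C/d^2$. In each queried prefix, at most $C\log_2(2/\phi)$ factors are deflections, and the others belong to the sets $D_j$. The remaining work is polynomial in $d$, $1/\phi$ and the lengths of the returned lists.*

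We describe the algorithm and then prove the theorem through three lemmas. Fix constants that depend only on $p$:
$$\sigma=\frac1{2p},\qquad \gamma=\frac{\sigma}{4\ln(16/\sigma)},\qquad c=\frac\gamma2,\qquad f_0=2^{-2/c},\qquad q=p+\Big\lceil\frac8{\sigma c}\Big\rceil .$$
Note that $c<1/50$. Also put
$$\theta=\frac{\sigma^2\phi}4,\qquad \xi=\frac{\sigma}{4d},\qquad \tau=\theta\,\xi^2(\theta/2)^{4/c}.$$

A *node* of depth $i$ has a label $(\psi_1,\dots,\psi_i)\in D_1\times\dots\times D_i$ and an operator $M=M_1\otimes\dots\otimes M_i$. Each position $j$ is of one of two kinds.

- At a *plain* position, $M_j=\psi_j\psi_j^*$.
- At an *amplified* position, $M_j=m_jm_j^*+f_j^{-1}e_je_j^*$. Here $m_j\in D_j\setminus\{\psi_j\}$, $e_j=e(\psi_j,m_j)$ and $2\xi\le f_j\le f_0$.

Let $J$ be the set of amplified positions. The node's *weighted energy* and *total amplification* are
$$Z=\mathrm{tr}\big(T(M\otimes I)\big),\qquad F=\prod_{j\in J}f_j^{-1}\ge1 .$$
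For $S\subseteq J$, let $u_S$ be the prefix with factor $e_j$ for $j\in S$, factor $m_j$ for $j\in J\setminus S$, and factor $\psi_j$ elsewhere. These prefixes are orthonormal. With $\omega_S=\prod_{j\in S}f_j^{-1}$, we have
$$M=\sum_{S\subseteq J}\omega_S\,u_Su_S^*,\qquad Z=\sum_{S\subseteq J}\omega_S\,\mathrm{en}(u_S).\tag{2}$$

If $Z>0$ and $i<d$, define for unit vectors $v\in H_{i+1}$
$$w(v)=\frac1Z\sum_{S\subseteq J}\omega_S\,\mathrm{en}(u_S\otimes v).\tag{3}$$
This is a positive semidefinite quadratic form of trace 1, so Lemma 1 applies to it.

SEARCH starts from the root, which has depth 0, and treats each generated node as follows.

1. Compute an estimate $\tilde Z$ from (2). *Keep* the node if $\tilde Z\ge\frac34\theta F^c$, and discard it otherwise.
2. If the node is kept and has depth $d$, output its label.
3. If the node is kept and has depth $i<d$, compute estimates $\tilde w(v)$ for $v\in D_{i+1}$ from (3), using EXTEND and $\tilde Z$, and clip them to $[0,1]$. Let $m$ maximize $\tilde w$, and put $f=1-\tilde w(m)+2\xi$.
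4. For such a node, generate one child for each $v\in D_{i+1}$ by appending $v$ to the label. The new position is amplified, with parameters $m$ and $f$, if $v\ne m$, $f\le f_0$ and $\tilde w(v)>f$. Otherwise it is plain.

The estimate $\tilde Z$ of a plain child is taken from the parent's EXTEND lists. If $v$ occurs in none of these lists, its child is plain and has $\tilde Z=0$. Such children are discarded without being enumerated.

**Lemma 2 (accuracy).** *Every generated node has $|\tilde Z-Z|\le\theta/4$. Every kept node satisfies*
$$Z\ge\tfrac12\theta F^c,\qquad 2^{|J|}\le F^{c/2}\le2/\theta.$$
*At a kept node of depth less than $d$, we have $|\tilde w(v)-w(v)|\le\xi$ for all $v$. A plain child has weighted energy $w(v)Z$, and an amplified child has weighted energy at most $2Z$.*

*Proof.* We use induction on the depth. At any node,
$$\sum_S\omega_S=\prod_{j\in J}(1+f_j^{-1})\le F^2.$$
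So the sums in (2) and (3) are estimated within $\tau F^2$. The root has $F=1$, and by induction a child of a kept node has $F\le(2/\theta)^{2/c}/(2\xi)$. In both cases $\tau F^2\le\theta/4$. This proves the first claim, and shows that a kept node has $Z\ge\frac12\theta F^c$.

By the last claim, applied to the node's ancestors, $Z\le2^{|J|}$. Since $f_j\le2^{-2/c}$, we also have $2^{|J|}\le F^{c/2}$. Thus $\frac12\theta F^c\le F^{c/2}$ at a kept node, which gives $F^{c/2}\le2/\theta$.

Consequently $\tau F^2\le\theta\xi^2$ at a kept node. Since $w(v)\le1$, the error in the ratio (3) is at most $2\theta\xi^2/\tilde Z\le3\xi^2\le\xi$.

The formula for a plain child is immediate. For an amplified child, the deflection $e$ is orthogonal to $m$, so $w(e)\le1-w(m)\le f$. Its weighted energy is therefore $(w(m)+w(e)/f)Z\le2Z$. ∎

**Lemma 3 (few nodes are kept).** *At most $2(2/\theta)^q$ nodes are kept at each depth.*

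*Proof.* Give each node the potential $\Phi=(Z/F^c)^q$. Fix a kept node of depth less than $d$. We bound the potentials of its children, divided by its own potential.

*The child $m$* contributes $w(m)^q\le w(m)\le1-f+3\xi$.

*The other plain children* contribute $\sum w(v)^q\le\frac32\beta^{\,q-p}$ by Lemma 1, where $\beta$ is their largest value of $w$. There are two cases.

- Suppose $f\le f_0$. These children have $\tilde w(v)\le f$, so $\beta\le f+\xi\le2f$. Their contribution is at most $\frac32(2f)^2\le f/2$.
- Suppose $f>f_0$. We have $w(v)\le w(m)+2\xi$ and $w(v)+w(m)\le2-\sigma$. Hence $\beta\le1-\sigma/2+\xi\le1-\sigma/4$. Their contribution is at most $\frac32e^{-2/c}\le f_0/2\le f/2$.

*The amplified children* exist only if $f\le f_0$. Each has $w(v)\ge f-\xi\ge f/2$. By Lemma 1, their number is at most $\frac32(2/f)^p\le\frac32f^{-2p}$. By Lemma 2, each contributes at most
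$$(2f^c)^q\le f^{cq/2}\le f^{8p},$$
where we used $2\le f^{-c/2}$ and $cq/2\ge4/\sigma=8p$. Their total is at most $\frac32f^{6p}\le f/2$.

The three contributions sum to at most $1+3\xi$. The root has potential at most 1. So the kept nodes of any depth have total potential at most $(1+3\xi)^d<2$. Each of them has potential at least $(\theta/2)^q$. ∎

It remains to show that the rising threshold never removes a best atom.

**Lemma 4 (a maximizer survives).** *Let $\psi=\psi_1\otimes\dots\otimes\psi_d$ maximize $\mathrm{en}$ over $\mathcal D$, with $\mathrm{en}(\psi)\ge\phi$. Then any node with label $(\psi_1,\dots,\psi_i)$ has $Z\ge\theta F^c$.*

*Proof.* If $J$ is empty, then $F=1$ and $Z\ge\mathrm{en}(\psi)\ge\theta$. Assume that $J$ is nonempty.

Write $\|y\|_T=(y^*Ty)^{1/2}$, which is a seminorm, and put $\mu=\|\psi\|_T$. Define the *cost* of a vector as the least sum of absolute coefficients in an expansion of it into atoms. We use the same notion for any subset of the positions. Cost is subadditive, and it is submultiplicative under tensor products. Maximality of $\psi$ gives
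$$\|y\|_T\le\mu\cdot\mathrm{cost}(y).\tag{4}$$

For $j\in J$, split $\psi_j=x_j+y_j$, where $x_j=(m_j^*\psi_j)m_j$. Then $y_j$ is a multiple of $e_j$. By Lemma 1, $\mathrm{cost}(x_j)\le1-\sigma$ and $\mathrm{cost}(y_j)\le2$. Multiplying out gives an orthogonal decomposition
$$\psi=\sum_{S\subseteq J}\psi^S,$$
where $\psi^S$ uses $y_j$ on $S$ and $x_j$ on $J\setminus S$. Each $\psi^S$ is a multiple of $u_S\otimes\psi_{i+1}\otimes\dots\otimes\psi_d$.

Put $\lambda_j=\ln(1/f_j)$, and write $\lambda(S)=\sum_{j\in S}\lambda_j$. Let $b=\lceil1/\gamma\rceil$. Sort $J$ by decreasing $\lambda_j$ and cut it into consecutive blocks:

- $J_0$ has one element;
- $J_1,\dots,J_t$ have sizes $b,2b,\dots,tb$, for some $t\ge0$;
- the remainder $J_{t+1}$ has fewer than $(t+1)b$ elements.

Call $S\subseteq J$ *rich* if $|S\cap J_k|\ge\gamma|J_k|$ for every $0\le k\le t$.

*Step 1: rich sets have large weight.* Let $S$ be rich. It contains $J_0$, and $b+1\le2/\gamma$. Therefore $\lambda(J_0\cup J_1)\le(2/\gamma)\lambda(S\cap J_0)$. For $1\le k\le t$, the ordering gives
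$$\lambda(J_{k+1})\le2|J_k|\min_{j\in J_k}\lambda_j\le(2/\gamma)\,\lambda(S\cap J_k).$$
Summing these inequalities yields $\lambda(S)\ge c\,\lambda(J)$. In other words, $\omega_S\ge F^c$.

*Step 2: the rich part of $\psi$ stays correlated with $T$.* Let $y=\sum_{S\text{ rich}}\psi^S$. Richness is a separate condition on each block. So $y$ is obtained from $\psi$ by replacing, for each $k\le t$, the factor $\bigotimes_{j\in J_k}\psi_j$ by $\bigotimes_{j\in J_k}\psi_j-P_k$, where
$$P_k=\sum_{\substack{S\subseteq J_k\\ |S|<\gamma|J_k|}}\ \bigotimes_{j\in S}y_j\otimes\bigotimes_{j\in J_k\setminus S}x_j .$$
We have $\mathrm{cost}(P_0)\le1-\sigma$. For $k\ge1$, put $L=kb$ and $z=\sigma/4$. Then
$$\mathrm{cost}(P_k)\le\sum_{s<\gamma L}\binom Ls2^s(1-\sigma)^{L-s}\le z^{-\gamma L}(1-\sigma+2z)^L\le e^{\sigma L/4}e^{-\sigma L/2}\le(\sigma/16)^k .$$
Expanding the product over the blocks gives
$$\mathrm{cost}(y-\psi)\le\prod_{k=0}^t\big(1+\mathrm{cost}(P_k)\big)-1\le(2-\sigma)(1+\sigma/4)-1\le1-\sigma/2 .$$
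By (4) and the triangle inequality, $\|y\|_T\ge\sigma\mu/2$.

*Step 3: conclusion.* Let $\Pi=\sum_{S\text{ rich}}u_Su_S^*\otimes I$, an orthogonal projection. The vector $y$ lies in its range and has norm at most 1, so $yy^*\preceq\Pi$. By (2) and Step 1, $M\otimes I\succeq F^c\,\Pi$. Therefore
$$Z\ge F^c\|y\|_T^2\ge F^c\sigma^2\phi/4=\theta F^c.\qquad∎$$

*Proof of Theorem 3.* By Lemmas 2 and 4 and induction on the depth, the node labeled by each prefix of a maximizer is generated and kept. So every maximizer is output. Lemma 3 bounds the length of the output.

By Lemma 2, a kept node needs at most $2/\theta$ calls to EXTEND. Each of its amplified children needs at most $4/\theta$ calls to ENERGY, and all queried prefixes have at most $\log_2(4/\theta)$ deflections.

Lemma 2 also shows that a node with $F>(2/\theta)^{2/c}$ is never kept, so we discard it without a query. Amplified children are therefore tested only if $f\ge(\theta/2)^{2/c}$. In that case the proof of Lemma 3 bounds their number by $\frac32(2/\theta)^{4p/c}$. Since $\sigma$, $c$ and $q$ depend only on $p$, the stated bounds follow for a suitable $C$. ∎

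**Using the Search for Approximate Synopses.** We combine Theorems 2 and 3 with the relaxed greedy method of Barron, Cohen, Dahmen and DeVore [3].

**Theorem 4.** *Let $K\ge1$ be an integer, let $\varepsilon,\delta\in(0,1)$, and let $n=d\log_2N$. There is a linear sketch for turnstile streams over $[N]^d$ with update time $O(n(n+\log(1/\delta)))$ for which the following holds with probability at least $1-\delta$. Given at query time any packet dictionary $\mathcal D$ and any integer $B\ge1$, we can compute a linear combination $g$ of at most $K$ atoms of $\mathcal D$ with*
$$\|a\|^2-\|a-g\|^2\ \ge\ \frac K{K+4B}\,E_B(a)-\varepsilon\|a\|^2 .$$
*The space and the query time are bounded by a polynomial in $n$, $K$, $1/\varepsilon$ and $\log(1/\delta)$ whose degree is an absolute constant.*

*Proof.* Put $\zeta=\varepsilon/K$. Use the sketch of Theorem 2 with an accuracy $\chi\le\zeta/16$ fixed below, and assume that all its estimates are accurate. The rest of the argument is deterministic, so the queries may be adaptive.

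Multiplying the estimate for the empty word by $3/2$ gives a number $\nu$ with $\|a\|^2\le\nu\le2\|a\|^2$. If $\nu=0$, output $g=0$.

*Answering the search's queries.* Suppose that
$$r=a-g',\qquad g'=\sum_kc_k\psi^{(k)},\qquad \sum_k|c_k|\le2K\|a\|,\qquad \|r\|^2\le2\|a\|^2,\tag{5}$$
where $g'$ is a known combination of at most $K$ atoms. We run SEARCH with $T=rr^\top/(2\nu)$, $p=8$ and $\phi=\zeta/8$.

Let $u,v$ be words of length $i$, and split $\psi^{(k)}=s_k\otimes s'_k$ after bit $i$. Then
$$G_r(u,v)=G_a(u,v)+G_{g'}(u,v)-\sum_kc_k\big(\langle s_k,u\rangle\langle a,v\otimes s'_k\rangle+\langle s_k,v\rangle\langle a,u\otimes s'_k\rangle\big).$$
Inner products of words factor over the letters, so $G_{g'}(u,v)$ is computed exactly. We thus obtain $G_r(u,v)$ within $5K\chi\|a\|^2$.

A deflection of packets is a combination of two words, with absolute coefficients summing to at most $1+\sqrt2<4$. A prefix with at most $\log_2(4/\theta)$ deflections is therefore a combination of at most $4/\theta$ words, with absolute coefficients summing to at most $(4/\theta)^2$. By bilinearity, we obtain its energy within $3K\chi(4/\theta)^4$. Choose $\chi$ so that this is at most $\tau/4$. Then $1/\chi$ is polynomial in $d$, $K$ and $1/\varepsilon$. This implements ENERGY, even for prefixes that end partway through a dimension.

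For EXTEND$(u)$, we use the ordinary hierarchical search of [8] once for each of the $\ell+1$ packet levels. The initial segments $s$ of the packets of one level form a binary tree. The energy of $u\otimes s$ is the sum of the energies of its two children, and the root has energy at most 1. Discard $s$ when its estimate is below $\tau/2$. At most $4/\tau$ segments of each length survive, and every packet below a discarded segment has energy less than $\tau$. Return the estimates of the surviving packets that belong to $D_{i+1}$. This takes $O(\ell^2/\tau)$ energy estimates.

*One greedy step.* For each atom that SEARCH outputs, estimate $\langle r,\psi\rangle$ within $\chi\|a\|$. Let $\psi$ have the estimate $\hat c$ of largest magnitude. If the output is empty, take $\hat c\psi=0$. Put $\mu=\max_{\psi'\in\mathcal D}|\langle r,\psi'\rangle|$. We claim that
$$\|r-\hat c\psi\|^2\le\|r\|^2-\mu^2+\zeta\|a\|^2,\qquad |\hat c|\le2\|a\|.\tag{6}$$

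Let $\mu'$ be the largest true magnitude in the output, or 0 if it is empty. By Theorem 3, either $\mu'=\mu$ or $\mu^2<2\nu\phi\le\zeta\|a\|^2/2$. This settles the case of an empty output. Otherwise $|\langle r,\psi\rangle|\ge\mu'-2\chi\|a\|$, and so
$$\|r-\hat c\psi\|^2=\|r\|^2-\langle r,\psi\rangle^2+(\hat c-\langle r,\psi\rangle)^2\le\|r\|^2-\mu'^2+(4\sqrt2\,\chi+\chi^2)\|a\|^2 .$$
Since $4\sqrt2\,\chi+\chi^2\le\zeta/2$ and $|\hat c|\le(\sqrt2+\chi)\|a\|$, the claim follows.

*Iteration.* Start with $g_0=0$. For $t=0,\dots,K-1$, put
$$\alpha_t=\frac2{4B+t},\qquad r_t=a-(1-\alpha_t)g_t .$$
Apply the greedy step to $r_t$, and set $g_{t+1}=(1-\alpha_t)g_t+\hat c\psi$.

Convexity gives $\|r_t\|^2\le(1-\alpha_t)\|a-g_t\|^2+\alpha_t\|a\|^2$. With (6), induction shows that $\|a-g_t\|^2$ and $\|r_t\|^2$ are both at most $(1+t\zeta)\|a\|^2\le2\|a\|^2$. Each step adds at most $2\|a\|$ to the sum of the absolute coefficients. Hence (5) holds throughout.

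Let $E=E_B(a)$, and let $h$ be the projection of $a$ onto the span of an optimal orthonormal set. Then $\|a-h\|^2=\|a\|^2-E$, and the absolute coefficients of $h$ sum to at most $\sqrt{BE}$. With $\mu$ defined for $r_t$, it follows that
$$2\alpha_t\langle r_t,h\rangle\le2\alpha_t\mu\sqrt{BE}\le\mu^2+\alpha_t^2BE.$$
Substituting this into (6) and using convexity again,
$$\begin{aligned}\|a-g_{t+1}\|^2&\le\|r_t-\alpha_th\|^2+\alpha_t^2BE+\zeta\|a\|^2\\&\le(1-\alpha_t)\|a-g_t\|^2+\alpha_t\|a-h\|^2+\alpha_t^2BE+\zeta\|a\|^2 .\end{aligned}$$

Put $\Delta_t=\|a-g_t\|^2-\|a-h\|^2-t\zeta\|a\|^2$. Then $\Delta_0=E$ and $\Delta_{t+1}\le(1-\alpha_t)\Delta_t+\alpha_t^2BE$. If $\Delta_t\le4BE/s$ with $s=4B+t$, then
$$\Delta_{t+1}\le4BE\,\frac{s-1}{s^2}\le\frac{4BE}{s+1}.$$
Thus $\Delta_K\le4BE/(4B+K)$, which is the claimed inequality for $g=g_K$. ∎

## 5 Consequences

The first consequence has the form of the guarantee in [8], but it needs the small-$B$ property in only one, unknown, basis.

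**Corollary 1 (best basis).** *Suppose that $B$ terms of some orthonormal basis of $d$-dimensional Haar–Walsh packets have energy at least $\eta\|a\|^2$. With probability at least $1-\delta$, we can compute a combination of at most $\lceil8B/\varepsilon\rceil$ packets that captures energy at least $(1-\varepsilon)E_B(a)$. With at most $B$ packets, we can capture $(1/5-\varepsilon)E_B(a)$. The update time is as in Theorem 4. Space and query time are polynomial in $d$, $\log N$, $B$, $1/(\varepsilon\eta)$ and $\log(1/\delta)$.*

*Proof.* Apply Theorem 4 with accuracy $\varepsilon\eta/2$, and with $K=\lceil8B/\varepsilon\rceil$ or $K=B$. ∎

With no assumption on the data, $K=\lceil8B/\varepsilon\rceil$ and accuracy $\varepsilon/2$ give squared error at most $\|a\|^2-E_B(a)+\varepsilon\|a\|^2$. Normalized indicators of disjoint boxes are orthonormal, so this applies to histograms.

**Corollary 2 (dyadic histograms).** *Let $\mathrm{OPT}$ be the least squared error of a histogram whose at most $B$ buckets are disjoint dyadic boxes, with value zero outside them. With probability at least $1-\delta$, we can compute a weighted sum of at most $\lceil8B/\varepsilon\rceil$ dyadic boxes with squared error at most $\mathrm{OPT}+\varepsilon\|a\|^2$. The update time is as in Theorem 4. Space and query time are polynomial in $d$, $\log N$, $B$, $1/\varepsilon$ and $\log(1/\delta)$.*

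Theorem 3 does not require $T$ to have rank one, and its queries can also be answered by quantum measurements.

**Corollary 3 (discrete product states).** *Fix a finite set $\mathcal K$ of distinct pure one-qubit states, such as the six stabilizer states. Given copies of an arbitrary mixed state $T$ of $d$ qubits, one can find, with probability at least $1-\delta$, a state in $\mathcal K^{\otimes d}$ whose fidelity with $T$ is within $\varepsilon$ of the best in that class. The algorithm uses only one-qubit measurements on single copies. Its time is polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$, with degree depending on $\mathcal K$.*

*Proof.* Distinct states have inner product of magnitude below 1, so $\mathcal K$ is $p$-localized for some $p$. The energy of $u_1\otimes\dots\otimes u_i$ is the probability of obtaining the outcomes $u_1,\dots,u_i$ when each qubit $j\le i$ is measured in a basis containing $u_j$. By Hoeffding's inequality, polynomially many fresh copies answer each query accurately, except with a probability small enough for a union bound. EXTEND tries every member of $\mathcal K$.

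Run SEARCH with $\phi=\varepsilon$, estimate the fidelity of each output within $\varepsilon/2$, and return the best one, or any state if the output is empty. If the optimal fidelity is at least $\varepsilon$, an optimal state is in the output. Otherwise every answer is valid. ∎

## 6 Related Work

Gilbert et al. [11] introduced sketch-based wavelet summaries, and [10] obtained one-dimensional histograms and Haar synopses with relative error in polylogarithmic time. Thaper et al. [21] extract multi-dimensional histograms from a sketch by a greedy search over buckets. Muthukrishnan and Strauss [20] achieve polylogarithmic time in constant dimension. Relative-error guarantees are stronger than our additive one. Our gains are the polynomial dependence on $d$ and the competition with all packet bases.

Searching by prefix energies goes back to Goldreich and Levin [13] and Kushilevitz and Mansour [16]. These methods, the GCS [8] and the sparse harmonic transforms of [6] all work in one orthonormal basis. Best-basis algorithms [7, 9, 22] and matching pursuit [18] were designed for explicit arrays. The results of [12] for redundant dictionaries need coherence $O(1/B)$, whereas packets have coherence $1/\sqrt2$.

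Our sketch is assembled from known parts: recursive count sketches [1, 17] and two-sided sketches of all unfoldings [15]. The greedy iteration and its convergence argument follow [3]. The new component is Theorem 3.

The closest predecessors of Theorem 3 come from quantum learning. For optimal fidelity at least $\phi$, Grewal et al. [14] find a near-best stabilizer product state in time $d^{O(\log(2/\phi))}/\varepsilon^2$. Chen et al. [5] improve this to $(d^2/\varepsilon^2)(1/\phi)^{O(\log(1/\phi))}$, and obtain $d^{O(\log(2/\phi))}/\varepsilon^2$ for any fixed finite set of one-qubit states. The idea of exploiting the target's maximality while raising its share of the energy appears in [5], where the share is raised by projections. We raise it by amplification, in proportion to how unlikely the chosen factor appeared.

The weighted covering requirement in Lemma 4 was suggested by Marx's use of fractional edge covers [19]. Some restriction on the dictionary is to be expected: for the class of all product states, Bakshi et al. [2] show that inverse-polynomial accuracy is NP-hard.

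## 7 Conclusions

A hierarchical search by group energies can be made to work in a coherent, exponentially redundant product dictionary, provided that the groups are reweighted during the descent. As a result, one linear sketch competes with every Haar–Walsh packet basis and every dyadic histogram, at a cost polynomial in the dimension.

Several limitations remain. The error is additive. Near-optimal energy needs $O(B/\varepsilon)$ terms, which need not be orthogonal. Boxes with arbitrary endpoints are not covered, since arbitrary intervals are not $p$-localized for any constant $p$. Finally, we have not optimized the exponent in Theorem 3, and the value that our proof gives is far too large for practical use.
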